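\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}

\title{The Price of Exact Repair in Distributed Storage Systems with Storage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
When storage nodes have different prices and all helpers send the same amount of data, the minimum storage cost under functional repair is the value of a linear program. How much more must be paid for exact repair is investigated. For all system parameters and all prices, it is shown that a factor $3-\sqrt3\approx1.268$ suffices at the same repair-bandwidth, and that no smaller constant does, even with nonlinear codes. A refined factor, depending only on the ratio of the reconstruction degree to the repair degree, is asymptotically tight for linear codes. Moreover, all pairs of factors on storage and repair-bandwidth that suffice for exact repair in every such system are determined.
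\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over $n$ nodes, any $k$ of which can rebuild it. A failed node is replaced by a newcomer, which downloads $\beta$ units of data from each of $d$ helpers. Under \emph{functional repair}, the newcomer may store anything that keeps the system working. Under \emph{exact repair}, it must reproduce the lost content. The latter is preferred in practice, because the code never changes.

Dimakis et al.\ in~\cite{DGWWR} find the tradeoff between storage and repair-bandwidth for functional repair with identical nodes. Yu, Shum and Sung in~\cite{YSS11} attach prices to two types of nodes, and reduce the minimization of storage cost to a linear program. More general heterogeneous systems are studied through min-cut bounds in~\cite{YSS15,EEHP,BG}. The optimum in~\cite{YSS11} is for functional repair, and the construction of codes over a field of bounded size is left as a question there.

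Exact repair is well studied for identical nodes, and in general it cannot meet the min-cut bound~\cite{SRKR,Tian14}. The best known codes for general parameters are the cascade codes of Elyasi and Mohajer~\cite{EM}; see also~\cite{DLW}. Extending earlier converses such as~\cite{MT,Duursma}, Tian has recently proved that this tradeoff is optimal among all codes when $d=k$~\cite{TianA}, and among linear codes for all $d$~\cite{TianB}. The closest earlier work on the \emph{ratio} between the two repair modes is by Ernvall~\cite{Ernvall}. For identical nodes with $n=k+1=d+1$ large, he shows that exact repair retains at least about $8/9$ of the file size at the operating points of his codes. We know of no earlier sharp bound on the ratio that covers all $(n,k,d)$, or unequal nodes.

In this paper, we determine how far the linear program of~\cite{YSS11} can be carried over to exact repair. We keep its assumption of a common download $\beta$, and allow every node its own price and capacity. We show that any allocation that is feasible for functional repair becomes feasible for exact repair once each capacity is multiplied by
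\begin{equation}
\rho(\kappa)\triangleq\frac{2}{1+\sqrt{1-2\varphi(\kappa)}},\qquad
\varphi(\kappa)\triangleq\frac{\kappa(3-2\kappa)}{3(2-\kappa)},
\label{eq:rho}
\end{equation}
where $\kappa=k/d$. The file size and the repair-bandwidth are unchanged, and a field with $n$ or more elements suffices. The factor is at most $\rho(1)=3-\sqrt3$. As $d\to\infty$, it is tight for linear codes at every $\kappa$, and for arbitrary codes when $d=k$. If the repair-bandwidth may also grow, by a factor $\mu$, then a storage factor $\lambda$ suffices for all systems if and only if $\lambda\ge1$ and $\mu\ge\mu^*(\lambda)$, where
\begin{equation}
\begin{split}
\mu^*(\lambda)&\triangleq\sup_{r=1,2,\ldots}\mu_r(\lambda),\\
\mu_r(\lambda)&\triangleq\frac{r}{2(r+1)}\bigl[2-(\lambda-1)(r-1)\bigr]_+^2,
\end{split}
\label{eq:mustar}
\end{equation}
and $[y]_+=\max\{y,0\}$.

Our lower bounds are obtained by applying the converses of~\cite{TianA,TianB} to suitable systems. The main new work lies in the matching upper bounds, which hold for every finite system. They rest on a decomposition of an arbitrary allocation into uniform ones, and on a family of mixed cascade codes whose normalized performance does not depend on $k$ and $d$.

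Section~\ref{sec:formulation} sets up the problem. The decomposition is proved in Section~\ref{sec:mincut}, and the codes are given in Section~\ref{sec:codes}. We bound the storage cost in Section~\ref{sec:cost}, and trade it against repair-bandwidth in Section~\ref{sec:tradeoff}. Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}\label{sec:formulation}
Let $1\le k\le d<n$. Node $i$ has capacity $\alpha_i\ge0$ and price $C_i\ge0$ per unit of data. The storage cost of the allocation $\balpha=(\alpha_1,\ldots,\alpha_n)$ is $\sum_iC_i\alpha_i$. The file has size $M>0$, and the repair-bandwidth is $d\beta$. Put
\[
\theta_m\triangleq\sum_{i=m+1}^k(d-i+1)\beta,\qquad 0\le m\le k.
\]
We call $(\balpha,\beta,M)$ \emph{functionally feasible} if it satisfies the min-cut constraints
\begin{equation}
M\le\sum_{i\in S}\alpha_i+\theta_{|S|}\quad\text{for all node sets $S$ with }|S|\le k.
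\label{eq:LP}
\end{equation}
For two types of nodes, these are equivalent to the constraints in~\cite[Theorem~2]{YSS11}. We assume $M\le\theta_0$, so that they can be met. The minimum cost subject to~\eqref{eq:LP} is denoted by $C_F^*(\beta)$.

An \emph{exact-repair code} stores a function of a uniformly distributed file on each node. Any $k$ nodes determine the file. The content of any node is determined by messages of size $\beta$ from any $d$ other nodes, each message being a function of the sender's content. We call $(\balpha,\beta,M)$ \emph{exactly feasible} if it is a limit of triples met by such codes, the unit of data being arbitrary. The infimum of the cost over exactly feasible triples is $C_E^*(\beta)$. When only linear codes are allowed, it is $C_L^*(\beta)$.

Every exact-repair code satisfies~\eqref{eq:LP}. Indeed, extend $S$ to $k$ nodes, one node at a time. The $i$-th node can be repaired from the $i-1$ earlier nodes and $d-i+1$ others, so it adds at most $(d-i+1)\beta$ to the entropy. Hence
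\[
C_F^*(\beta)\le C_E^*(\beta)\le C_L^*(\beta).
\]

Codes can be run side by side on independent files, in which case their triples add. All of the above notions are invariant under scaling of the triple. We therefore take $\beta=1$ unless $\beta$ is displayed, and write
\[
s\triangleq d-k,\qquad u\triangleq d-k+1,
\]
so that $\theta_0=k(d+u)/2$. A triple in which all capacities equal $a$ is written as $(a,\beta,M)$.

\section{Min-Cut Constraints}\label{sec:mincut}
Number the nodes so that $\alpha_1\le\cdots\le\alpha_n$, and let $b_i\triangleq d-i+1$ for $1\le i\le k$. Since $\alpha_i-b_i$ increases with $i$, the constraints~\eqref{eq:LP} are equivalent to
\[
M\le M_F(\balpha)\triangleq\sum_{i=1}^k\min\{\alpha_i,b_i\}.
\]
For a uniform allocation, the right side is
\[
U_{k,d}(a)\triangleq\sum_{b=d-k+1}^{d}\min\{a,b\}.
\]
The next theorem says that an arbitrary allocation is no better than a mixture of uniform allocations, each of which leaves the smallest few nodes empty.

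\begin{theorem}\label{thm:layers}
Suppose $M_F(\balpha)>0$. There are $a>0$ and weights $w_0,\ldots,w_{k-1}\ge0$ with sum 1 such that
\begin{align}
\alpha_i&\ge a\sum_{j<i}w_j\qquad\text{for }1\le i\le n,\label{eq:lay1}\\
M_F(\balpha)&=\sum_{j=0}^{k-1}w_j\,U_{k-j,d-j}(a).\label{eq:lay2}
\end{align}
\end{theorem}

\begin{IEEEproof}
The indices $i\le k$ with $\alpha_i<b_i$ form an initial segment $\{1,\ldots,t\}$, possibly empty. Thus $M_F(\balpha)=\sum_{i\le t}\alpha_i+\theta_t$. With the conventions $\alpha_0=0$ and $b_{k+1}=0$, let
\[
a\triangleq\max\{\alpha_t,b_{t+1}\}.
\]
This is positive, because $b_{t+1}>0$ if $t<k$, and $\alpha_k>0$ if $t=k$. The definition of $t$ gives
\begin{equation}
\begin{aligned}
\alpha_i\le a\le b_i&\quad\text{for }1\le i\le t,\\
b_i\le a&\quad\text{for }t<i\le k,\\
a\le\alpha_i&\quad\text{for }t<i\le n.
\end{aligned}
\label{eq:level}
\end{equation}
Set $w_j=(\alpha_{j+1}-\alpha_j)/a$ for $j<t$, $w_t=(a-\alpha_t)/a$, and $w_j=0$ for $j>t$. The weights are non-negative and sum to 1. If $t=k$, then $w_k=0$.

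The right side of~\eqref{eq:lay1} equals $\alpha_i$ for $i\le t$ and $a$ for $i>t$, so~\eqref{eq:lay1} holds. For $j\le t$, we get from~\eqref{eq:level} that
\[
U_{k-j,d-j}(a)=\sum_{i=j+1}^k\min\{a,b_i\}=(t-j)a+\theta_t.
\]
Finally, $\sum_{j\le t}w_j(t-j)a=\sum_{i=1}^ta\sum_{j<i}w_j=\sum_{i=1}^t\alpha_i$. This proves~\eqref{eq:lay2}.
\end{IEEEproof}

For example, let $n=10$, $k=6$, $d=8$ and $\balpha=(1,2,5,5,\ldots,5)$, so that $M_F(\balpha)=20$. Here $a=5$ and $(w_0,w_1,w_2)=(\frac15,\frac15,\frac35)$. The three uniform systems hold files of sizes 27, 22 and 17, with weighted average 20.

We also need two estimates for uniform allocations. For $z\ge0$, let $P(z)\triangleq\sum_{j\ge0}[z-j]_+$. This is the linear interpolation of the convex function $z(z+1)/2$ between the integers. Therefore
\begin{equation}
P(z)\ge\frac{z(z+1)}2\ge\frac{d(d+1)}2\Bigl(\frac zd\Bigr)^2\quad\text{for }0\le z\le d.
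\label{eq:P}
\end{equation}
Directly from the definitions,
\begin{equation}
U_{k,d}(a)=\theta_0-P(d-a)=ka-P(a-u)
\label{eq:U}
\end{equation}
for $u\le a\le d$.

\begin{lemma}\label{lem:parabola}
If $0\le a\le d$ and $x=a/d$, then
\[
U_{k,d}(a)\le\min\{ka,\;2\theta_0(x-x^2/2)\}.
\]
\end{lemma}

\begin{IEEEproof}
The first bound is clear. The ratio $U_{k,d}(a)/\theta_0$ is the average of $\min\{a,b\}/b$ over $b=u,\ldots,d$, with weights proportional to $b$. The averaged quantity is non-increasing in $b$, so including $b=1,\ldots,u-1$ cannot lower the average. By~\eqref{eq:P},
\[
\frac{U_{k,d}(a)}{\theta_0}\le1-\frac{2P(d-a)}{d(d+1)}\le1-(1-x)^2,
\]
which is the second bound.
\end{IEEEproof}

\section{Exact-Repair Codes}\label{sec:codes}
\subsection{Cascade Codes and Empty Nodes}
We use the following result of~\cite[Theorem~1]{EM}. For each \emph{mode} $m=1,\ldots,k$, and over any finite field with at least $n$ elements, there is a linear exact-repair code with uniform triple $(A_m,B_m,F_m)$, where
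\begin{align*}
A_m&=\sum_{i=0}^ms^{m-i}\binom ki,\qquad
B_m=\sum_{i=1}^ms^{m-i}\binom{k-1}{i-1},\\
F_m&=kA_m-\binom k{m+1},
\end{align*}
and $0^0=1$. Mode 1 has triple $(d,1,\theta_0)$. The triple of mode $k$ is a multiple of $(u,1,ku)$.

For $0\le j<k$, a code with parameters $(n-j,k-j,d-j)$ becomes an $(n,k,d)$ code when $j$ empty nodes are added, as observed in~\cite{Ernvall}. The reason is that any $k$ nodes include $k-j$ nonempty ones, and any $d$ helpers include $d-j$ nonempty ones.

We call a triple \emph{attainable} if some non-negative combination of cascade codes, with empty nodes added in this way, stays within its capacities and bandwidth and holds a file of at least its size. An attainable triple is exactly feasible with linear codes over any one field with at least $n$ elements. If the triple is rational, the coefficients can be chosen rational, and no limit is needed.

\begin{lemma}\label{lem:reduce}
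Let $\lambda,\mu>0$. Suppose that, for all $0\le j<k$ and $a>0$, the uniform triple $(\lambda a,\mu,U_{k-j,d-j}(a))$ is attainable with parameters $(n-j,k-j,d-j)$. Then $(\lambda\balpha,\mu,M)$ is attainable whenever $(\balpha,1,M)$ is functionally feasible.
\end{lemma}

\begin{IEEEproof}
Take $a$ and $w_j$ from Theorem~\ref{thm:layers}. Place the $j$-th combination on nodes $j+1,\ldots,n$, with weight $w_j$. By~\eqref{eq:lay1}, node $i$ stores at most $\lambda\alpha_i$. Each helper sends at most $\mu\sum_jw_j=\mu$. By~\eqref{eq:lay2}, the file size is at least $M_F(\balpha)\ge M$.
\end{IEEEproof}

\subsection{A Common Bound for All $k$ and $d$}
Pascal's rule gives $A_m-uB_m=\binom{k-1}m$, and hence $(m+1)F_m=k(mA_m+uB_m)$. These identities also appear in~\cite[eq.~(13)]{TianB}. The triple $(u,1,ku)$ satisfies the second one for every $m$. Mixing mode $m$ with mode $k$, we see that
\begin{equation}
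\Bigl(a,\,1,\,\frac{k(ma+u)}{m+1}\Bigr)\text{ is attainable for }u\le a\le\frac{A_m}{B_m}.
\label{eq:mix}
\end{equation}
For $r=1,2,\ldots$ and $x\ge0$, define
\[
\ell_r(x)\triangleq\frac{r-1}{r+1}\,x+\frac1{r(r+1)},\qquad g(x)\triangleq\inf_{r\ge1}\ell_r(x).
\]

\begin{theorem}\label{thm:codes}
For all $(n,k,d)$ and $a\ge0$, the uniform triple $(a,1,F)$ is attainable with
\[
F=\min\{ka,\;2\theta_0\,g(a/d)\}.
\]
\end{theorem}

\begin{IEEEproof}
If $a\le u$, a multiple of mode $k$ gives file size $ka$. If $a\ge d$, mode 1 gives $\theta_0=2\theta_0\ell_1(a/d)$. So let $u<a<d$.

We first show that $A_m/B_m\ge d/m$. Since $d=k+s$ and $k\binom{k-1}{i-1}=i\binom ki$, we have
\begin{align*}
&mA_m-dB_m\\
&\quad=\sum_{i=0}^ms^{m-i}(m-i)\binom ki-\sum_{i=1}^ms^{m-i+1}\binom{k-1}{i-1}\\
&\quad=\sum_{i=0}^{m-1}s^{m-i}\Bigl[(m-i)\binom ki-\binom{k-1}i\Bigr]\ge0.
\end{align*}
Now let $m$ be a positive integer with $d/m\ge u$. Then $m\le k$, because $ku\ge d$. We may thus put $a=d/m$ in~\eqref{eq:mix}, and obtain the file size $k(d+u)/(m+1)=2\theta_0/(m+1)$.

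Write $h(x)=x/(1+x)$. We have shown that
\begin{equation}
(dx,\,1,\,2\theta_0h(x))
\label{eq:hyp}
\end{equation}
is attainable for $x=1/m$ whenever $1/m\ge u/d$. It is also attainable for $x=u/d$, where it equals $(u,1,ku)$.

Choose $r\ge2$ with $1/r\le a/d<1/(r-1)$, and put $x_1=\max\{1/r,u/d\}$ and $x_2=1/(r-1)$. Then $x_1\le a/d<x_2$, and~\eqref{eq:hyp} is attainable at both $x_1$ and $x_2$. The line $\ell_r$ agrees with the concave function $h$ at $1/r$ and at $1/(r-1)$. Hence $h\ge\ell_r$ at $x_1$ and $x_2$. Mixing these two triples gives capacity $a$ and file size at least $2\theta_0\ell_r(a/d)\ge2\theta_0g(a/d)$.
\end{IEEEproof}

Both Lemma~\ref{lem:parabola} and Theorem~\ref{thm:codes} measure the file size in units of $2\theta_0$. Comparing them therefore amounts to comparing a line with a parabola. Let $\lambda,\mu>0$ and $v=1-\lambda(r-1)/(r+1)$. The maximum of $vx-x^2/2$ over $x\ge0$ is $[v]_+^2/2$, and it is reached at $x=[v]_+\le1$. It follows that, with $\mu_r$ as in~\eqref{eq:mustar},
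\begin{equation}
\begin{gathered}
\mu\,\ell_r(\lambda x/\mu)\ge x-x^2/2\ \text{ for all }x\in[0,1]\\
\Longleftrightarrow\quad\mu\ge\mu_r(\lambda).
\end{gathered}
\label{eq:line}
\end{equation}

\section{Storage Cost under Exact Repair}\label{sec:cost}
We now keep the repair-bandwidth fixed. The function $\varphi$ in~\eqref{eq:rho} has derivative $2(1-\kappa)(3-\kappa)/(3(2-\kappa)^2)$. So $\varphi$ and $\rho$ increase on $[0,1]$, with $\varphi(1)=1/3$ and $\rho(1)=3-\sqrt3$. We will use the identity
\begin{equation}
\varphi\rho^2=2(\rho-1).
\label{eq:quad}
\end{equation}

For $k\ge2$, mode 2 has $B_2=d-1$, and its capacity per unit of bandwidth is
\begin{equation}
a_2\triangleq\frac{A_2}{B_2}=\frac d2+\frac{su}{2(d-1)}=d-\frac{(k-1)(2d-k)}{2(d-1)}.
\label{eq:a2}
\end{equation}
By~\eqref{eq:mix}, its file size per unit of bandwidth is
\[
\frac{k(2a_2+u)}3=\theta_0-\frac{2k}3(d-a_2)+\frac{k(k-1)}6.
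\]
The line through modes 1 and 2 is therefore
\begin{equation}
F=\theta_0-L(d-a),\qquad L\triangleq\frac{k(3d-2k+1)}{3(2d-k)}.
\label{eq:seg}
\end{equation}
Since $3d-2k\ge d$, we have $L\le(d+1)\varphi(k/d)$.

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
If $(\balpha,\beta,M)$ is functionally feasible, then $(\rho(k/d)\balpha,\beta,M)$ is attainable. Consequently, for all prices,
\[
C_E^*(\beta)\le C_L^*(\beta)\le\rho(k/d)\,C_F^*(\beta)\le(3-\sqrt3)\,C_F^*(\beta).
\]
\end{theorem}

\begin{IEEEproof}
We have $(k-j)/(d-j)\le k/d$, and $\rho$ is increasing. By Lemma~\ref{lem:reduce}, it is enough to prove, for every $(n,k,d)$ and $a>0$, that $(\rho a,1,U)$ is attainable. Here $\kappa=k/d$, $\rho=\rho(\kappa)$, $\varphi=\varphi(\kappa)$ and $U=U_{k,d}(a)$.

Mode $k$ does this if $a\le u$, and mode 1 does it if $\rho a\ge d$. We may thus assume $u<a<\rho a<d$, which forces $k\ge2$. There are three cases.

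\emph{Case A: $\rho a\ge a_2$.} Mixing modes 1 and 2 gives the file size $F=\theta_0-L(d-\rho a)$. Put $\zeta=1-a/d$. By~\eqref{eq:P}, \eqref{eq:U} and the bound on $L$,
\begin{align*}
F-U&=P(d-a)-L(d-\rho a)\\
&\ge d(d+1)\bigl[\zeta^2/2-\varphi(1-\rho+\rho\zeta)\bigr]\\
&=d(d+1)(\zeta-\varphi\rho)^2/2\ge0.
\end{align*}
The last equality is~\eqref{eq:quad}.

\emph{Case B: $\rho a<a_2$ and $\kappa\le9/10$.} By~\eqref{eq:mix} with $m=2$, we obtain $F=k(2\rho a+u)/3$. Put $e=a-u$. Using~\eqref{eq:U}, $a\ge e+s$ and $P(e)\ge e^2/2$, we get
\begin{align*}
F-U&=\frac{2k}3(\rho-1)a-\frac{ke}3+P(e)\\
&\ge\frac{2k}3(\rho-1)s-\frac k3(3-2\rho)e+\frac{e^2}2\\
&\ge\frac{2k}3(\rho-1)s-\frac{k^2}{18}(3-2\rho)^2\\
&=\frac{kd}{18}\bigl[12(\rho-1)-\kappa(4\rho^2-3)\bigr].
\end{align*}
By~\eqref{eq:quad}, $12(\rho-1)=6\varphi\rho^2=\kappa\rho^2\bigl(4-\frac2{2-\kappa}\bigr)$. The bracket therefore equals
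\[
\kappa\Bigl(3-\frac{2\rho^2}{2-\kappa}\Bigr).
\]
It is positive, because $2\rho^2\le24-12\sqrt3<3.3\le3(2-\kappa)$.

\emph{Case C: $\rho a<a_2$ and $\kappa>9/10$.} Here $\varphi>18/55>8/25$, so $\rho>5/4$. Moreover, $s<d/10$ and $d\ge2$ imply $u\le d/2$ and $s\le(d-1)/2$. Then~\eqref{eq:a2} gives $a_2\le5d/8$, and hence $x\triangleq a/d<1/2$.

We claim that $\ell_r(5x/4)\ge x-x^2/2$ for every $r$. For $r=2$, the difference of the two sides is $(1-2x)(2-3x)/12\ge0$. For $r\ne2$, the claim follows from~\eqref{eq:line}, since
\begin{equation}
\mu_r(5/4)=\frac{r[9-r]_+^2}{32(r+1)}\le1\qquad(r\ne2).
\label{eq:54}
\end{equation}
As $g$ is non-decreasing, $g(\rho x)\ge x-x^2/2$. Theorem~\ref{thm:codes} and Lemma~\ref{lem:parabola} now give a file size of at least
\[
\min\{k\rho a,\;2\theta_0(x-x^2/2)\}\ge U.
\]
This covers all cases.
\end{IEEEproof}

The theorem scales all capacities by the same factor. In particular, nodes of the same type keep equal capacities, as the model of~\cite{YSS11} requires.

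\subsection{Lower Bound}
We use two converses for uniform triples $(a,\beta,M)$.

(i) By~\cite[Theorem~1]{TianA}, every exact-repair code with parameters $(k+1,k,k)$ satisfies $M\le ka$ and
\begin{equation}
r(r+1)M\le r(r-1)(k+1)a+k(k+1)\beta
\label{eq:tianA}
\end{equation}
for $1\le r\le k$. The case $r=2$ was known earlier~\cite{MT}.

(ii) By~\cite[Theorem~1]{TianB}, for $k\ge2$, every linear exact-repair code lies on or below the line through modes 1 and 2, that is,
\begin{equation}
M\le\theta_0-L(d\beta-a).
\label{eq:tianB}
\end{equation}
When $d=k$, this is the case $r=2$ of~\eqref{eq:tianA}, and so it holds for nonlinear codes as well.

Both converses extend to unequal capacities. Restrict a code to any $d+1$ nodes, and run the $d+1$ cyclic relabelings of the restricted code side by side. The result is a uniform $(d+1,k,d)$ code, which is linear if the original one is. Thus (i) and (ii) hold with $a$ replaced by the average capacity of any $d+1$ nodes. They also pass to limits.

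\begin{theorem}\label{thm:lower}
Consider a sequence of systems with $d\to\infty$ and $k/d\to\kappa\in(0,1]$. In each system, let the highest price be positive and shared by at least $d+1$ nodes, the other prices being arbitrary. Then $M$ and $\beta$ can be chosen so that
\[
C_L^*(\beta)/C_F^*(\beta)\to\rho(\kappa).
\]
If $d=k$ throughout, then also $C_E^*(\beta)/C_F^*(\beta)\to3-\sqrt3$.
\end{theorem}

\begin{IEEEproof}
Let $\beta=1$ and $z=\lfloor d\,\varphi(k/d)\rho(k/d)\rfloor$. Since $\varphi(k/d)\le k/(2d)$ and $\rho<2$, we have $z\le k-1$. Take $M=\theta_0-z(z+1)/2$. By~\eqref{eq:U}, the uniform allocation with capacity $d-z$ is functionally feasible, so
\[
C_F^*\le(d-z)\sum_iC_i.
\]

By~\eqref{eq:tianB}, any $d+1$ nodes of a linear exact-repair code have average capacity at least
\[
a^*\triangleq d-\frac{z(z+1)}{2L}.
\]
By averaging, the same is true of any larger set of nodes. Renumber the nodes so that $C_1=\cdots=C_{d+1}\ge C_{d+2}\ge\cdots\ge C_n$, and put $C_{n+1}=0$. Summation by parts gives
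\begin{align*}
\sum_iC_i\alpha_i&=\sum_{m=d+1}^n(C_m-C_{m+1})\sum_{i\le m}\alpha_i\\
&\ge a^*\sum_{m=d+1}^n(C_m-C_{m+1})m=a^*\sum_iC_i.
\end{align*}
Hence $C_L^*/C_F^*\ge a^*/(d-z)$. Write $\varphi=\varphi(\kappa)$ and $\rho=\rho(\kappa)$. Then $L/d\to\varphi$ and $z/d\to\varphi\rho$, so~\eqref{eq:quad} yields
\[
\frac{a^*}{d-z}\to\frac{1-\varphi\rho^2/2}{1-\varphi\rho}=\rho.
\]
Theorem~\ref{thm:upper} gives the opposite inequality in the limit. If $d=k$, the argument applies to all codes, and thus to $C_E^*$.
\end{IEEEproof}

In the two-type model of~\cite{YSS11}, the hypothesis on prices holds as soon as $n_1,n_2\ge d+1$. So there is no pair of positive prices for which $3-\sqrt3$ can be replaced by a smaller constant.

The factor is smaller when there are many helpers. For instance, $\rho(1/4)\approx1.068$, $\rho(1/2)\approx1.146$ and $\rho(3/4)\approx1.225$. The numerical example of~\cite{YSS11} has $k=6$ and $d=8$. Each of its cost curves can therefore be realized with exact repair, over a field of size 11, at a surcharge below $23\%$.

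\section{Tradeoff between Storage Cost and Repair-Bandwidth}\label{sec:tradeoff}
Exact repair may also be paid for with bandwidth, or with a combination of the two resources. The following theorem lists all combinations that work in every system.

\begin{theorem}\label{thm:curve}
For $\lambda,\mu>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $(n,k,d)$ and every functionally feasible $(\balpha,\beta,M)$, the triple $(\lambda\balpha,\mu\beta,M)$ is exactly feasible.
\item[(b)] For all $(n,k,d)$, all prices and all $M\le\theta_0$, we have $C_E^*(\mu\beta)\le\lambda C_F^*(\beta)$.
\item[(c)] $\lambda\ge1$ and $\mu\ge\mu^*(\lambda)$.
\end{enumerate}
When they hold, the triple in (a) is attainable.
\end{theorem}

\begin{IEEEproof}
Assume (c). By Lemma~\ref{lem:reduce}, we need only show that $(\lambda a,\mu,U_{k,d}(a))$ is attainable for every $(n,k,d)$ and $a>0$. Since $U_{k,d}$ is constant beyond $d$, we may assume $x\triangleq a/d\le1$. Apply Theorem~\ref{thm:codes} with capacity $\lambda a/\mu$, and multiply the resulting triple by $\mu$. This gives capacity $\lambda a$, bandwidth $\mu$ and file size
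\[
\min\{k\lambda a,\;2\theta_0\,\mu\,g(\lambda x/\mu)\}.
\]
By~\eqref{eq:line}, this is at least $\min\{ka,2\theta_0(x-x^2/2)\}$, which is at least $U_{k,d}(a)$ by Lemma~\ref{lem:parabola}. So (a) holds, with an attainable triple.

Applying (a) to an optimal allocation gives (b).

Assume (b). Take $n=k+1$, $d=k$, $\beta=1$ and unit prices. For an integer $a$ with $1\le a\le k$, let
\[
M=U_{k,k}(a)=a(2k-a+1)/2.
\]
Then $C_F^*(1)\le(k+1)a$. By (b), the least average capacity for exact repair with bandwidth $\mu$ is at most $\lambda a$. For $a=1$, converse (i) gives $k\le k\lambda$, so $\lambda\ge1$. Next, fix $r\ge1$ and $x\in(0,1]$, and let $a=\lceil xk\rceil$ with $k\ge r$. From~\eqref{eq:tianA},
\[
r(r+1)M\le r(r-1)(k+1)\lambda a+k(k+1)\mu.
\]
Dividing by $r(r+1)k^2$ and letting $k\to\infty$, we obtain $x-x^2/2\le\mu\,\ell_r(\lambda x/\mu)$. By~\eqref{eq:line}, $\mu\ge\mu_r(\lambda)$ for every $r$, which is (c).
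\end{IEEEproof}

The boundary $\mu=\mu^*(\lambda)$ joins $(1,2)$ to $(3-\sqrt3,1)$. At the first end, $\mu_r(1)=2r/(r+1)$ tends to 2. At the second, $\mu_1=1$ and $\mu_2(\lambda)=(3-\lambda)^2/3=1$, while the remaining terms are at most 1 by~\eqref{eq:54}. Some values in between are listed in Table~\ref{tab:curve}.

\begin{table}[t]
\centering
\caption{Least bandwidth factor for a given storage factor (rounded)}
\label{tab:curve}
\begin{tabular}{c|cccccc}
$\lambda$&1&1.01&1.05&1.1&1.2&$3-\sqrt3$\\\hline
$\mu^*(\lambda)$&2&1.659&1.369&1.215&1.080&1
\end{tabular}
\end{table}

The diagonal $\lambda=\mu$ gives the loss in file size when no resource is increased. The equation $\mu_2(\lambda)=\lambda$ has the root $\lambda_0=(9-3\sqrt5)/2>8/7$. For $r\ne2$,
\[
\mu_r(\lambda_0)\le\mu_r(8/7)=\frac{r[15-r]_+^2}{98(r+1)}<\frac87,
\]
so $\mu^*(\lambda_0)=\lambda_0$. Consequently, for every allocation, exact repair retains at least the fraction
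\[
1/\lambda_0=(3+\sqrt5)/6\approx0.873
\]
of the functional-repair file size, and no larger constant is valid for all systems. This is slightly below the value $8/9$ in~\cite{Ernvall}, because the worst case falls between two of the operating points considered there.

\section{Conclusion}\label{sec:conclusion}
We have compared exact and functional repair in storage systems with arbitrary node prices and a common download per helper. The linear program of~\cite{YSS11} always determines the exact-repair cost to within the factor $3-\sqrt3$, and this constant is the best possible. The sharp tradeoff between the storage factor and the bandwidth factor is given by~\eqref{eq:mustar}. Since our codes never change, a field with at least $n$ elements supports any number of repairs. This answers the field-size question of~\cite{YSS11} up to the above factor in cost.

The results concern worst-case ratios, and do not give $C_E^*$ for an individual system. For $\kappa<1$, we have shown the tightness of $\rho(\kappa)$ only among linear codes; it would extend to all codes if~\eqref{eq:tianB} did. Our mixtures may also split the file into many pieces. Whether the same factors can be reached with small sub-packetization is left open.

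\begin{thebibliography}{99}
\bibitem{DGWWR} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
\bibitem{YSS11} Q. Yu, K. W. Shum, and C. W. Sung, ``Minimization of storage cost in distributed storage systems with repair consideration,'' arXiv:1107.5645, 2011.
\bibitem{YSS15} Q. Yu, K. W. Shum, and C. W. Sung, ``Tradeoff between storage cost and repair cost in heterogeneous distributed storage systems,'' \emph{Trans. Emerging Telecommun. Technol.}, vol.~26, 2015.
\bibitem{EEHP} T. Ernvall, S. El Rouayheb, C. Hollanti, and H. V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~12, pp.~2701--2709, 2013.
\bibitem{BG} K. G. Benerjee and M. K. Gupta, ``Tradeoff for heterogeneous distributed storage systems between storage and repair cost,'' arXiv:1503.02276, 2015.
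\bibitem{SRKR} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1837--1852, 2012.
\bibitem{Tian14} C. Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.
\bibitem{EM} M. Elyasi and S. Mohajer, ``Cascade codes for distributed storage systems,'' arXiv:1901.00911, 2019.
\bibitem{DLW} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
\bibitem{MT} S. Mohajer and R. Tandon, ``New bounds on the $(n,k,d)$ storage systems with exact repair,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015, pp.~2056--2060.
\bibitem{Duursma} I. M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.
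\bibitem{TianA} C. Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{TianB} C. Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{Ernvall} T. Ernvall, ``Codes between MBR and MSR points with exact repair property,'' arXiv:1312.5106, 2013.
\end{thebibliography}

\end{document}
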